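\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\curl}{\operatorname{\mathbf{curl}}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\curlS}{\operatorname{curl}_\Gamma}
\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}\newcommand{\bw}{\bm w}
\newcommand{\by}{\bm y}\newcommand{\bz}{\bm z}\newcommand{\bn}{\bm n}
\newcommand{\be}{\bm e}\newcommand{\bff}{\bm f}
\newcommand{\bxi}{\bm\xi}\newcommand{\bze}{\bm\zeta}
\newcommand{\bka}{\bm\kappa}\newcommand{\bmu}{\bm\mu}
\newcommand{\cS}{\mathcal S}
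\newcommand{\hZ}{\widehat Z}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[Surface curl regularization for eddy current control]{When Is Surface Curl Regularization Sufficient for Boundary Control of Eddy Currents?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tangential boundary controls for the time-harmonic eddy current equations can be regularized by their surface curl together with their $L^2$ norm. We ask what happens without the $L^2$ term, when all surface gradients are free of cost. Consider a Lipschitz polyhedron with coefficients that are constant on polyhedral pieces. We show that a finite energy optimal control exists for every target if and only if the region where the field is tracked fills a fixed fraction of every small ball centered on the boundary. The same condition decides whether the N\'ed\'elec scheme on quasi-uniform meshes converges or, for generic targets, blows up. If the field is tracked everywhere, existence and convergence hold for bounded, uniformly positive coefficients and all shape regular meshes, with a stability bound whose powers of the frequency and of the regularization parameter are sharp. The convergence is uniform as the weight of the $L^2$ term tends to zero. The optimal control need not be square integrable. For tracking everywhere and a scalar Lipschitz conductivity, we characterize the targets for which it is.
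\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Antil and D\'iaz \cite{AD} introduced a boundary control problem for the eddy current equations in which the tangential field $\bz$ is penalized by $\alpha\|\curlS\bz\|^2_{L^2(\Gamma)}+\beta\|\bz\|^2_{L^2(\Gamma)}$. Their convergence analysis takes $\alpha,\beta>0$, while their optimization experiment takes $\beta=0$. In that case the penalty vanishes on an infinite dimensional space. It consists of the excitations that send no magnetic flux through the boundary, such as the voltages in the electrode models of \cite{Bo,BRS}. In \cite[Subsection 4.6]{AD} these controls are excluded by an orthogonality constraint. The finite element controls do not satisfy that constraint (see Subsection~\ref{s:Z2}), so the scheme with $\beta=0$ discretizes a different problem. We ask when this problem is well posed, and what the scheme converges to.

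In Dirichlet control of the Laplace and Stokes equations, the penalty is a norm, or a seminorm with finite dimensional kernel \cite{CGN,GMSZ,LLSY,PV}. More recent work on Maxwell control \cite{AOK,BHK,BE} treats time-dependent or distributed problems. We know of no result that covers the present situation, where the tracking term has to supply the missing coercivity.

The answer is a density condition on the tracking region. This condition is due to Luecking \cite{Lu1,Lu2}, who used it to describe the dominating sets of holomorphic and harmonic Bergman spaces. See \cite{GW} for strongly pseudoconvex domains and \cite{Das} for quasiregular maps. From this literature we borrow the strategy of summing a local unique continuation estimate; in \cite{Das}, as here, that estimate is obtained by compactness. What is new is the reduction of the control problem to such an inequality, its proof for a system with discontinuous coefficients in a Lipschitz domain, and its extension to finite element fields, which lack unique continuation.

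\subsection{Problem Setup}

Let $\Omega\subset\R^3$ be a bounded, connected Lipschitz polyhedron of arbitrary topology, with boundary $\Gamma$ and outer normal $\bn$. Throughout, $\bmu,\bka\in L^\infty(\Omega;\R^{3\times3})$ are symmetric and uniformly positive definite, $\omega\in\R\setminus\{0\}$, $\alpha>0$ and $\beta\ge0$. The field is tracked on a measurable set $D\subset\Omega$ with $|D|>0$; the case studied in \cite{AD} is $D=\Omega$. Given a target $\bu_d\in L^2(D;\mathbb C^3)$, we minimize
\begin{subequations}
\begin{equation}\label{eq:cost}
 j_\beta(\bz):=\frac12\|\cS\bz-\bu_d\|_{L^2(D)}^2+\frac\alpha2\|\curlS\bz\|_{L^2(\Gamma)}^2+\frac\beta2\|\bz\|_{L^2(\Gamma)}^2,
\end{equation}
where $\bu=\cS\bz\in H(\curl;\Omega)$ solves
\begin{equation}\label{eq:state}
 \curl(\bmu^{-1}\curl\bu)+\ii\omega\bka\bu=\bm0\ \text{ in }\Omega,\qquad \bu\times\bn=\bz\times\bn\ \text{ on }\Gamma .
\end{equation}
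\end{subequations}
A source current can be absorbed into $\bu_d$. For $\beta=0$ we admit every tangential trace of $H(\curl;\Omega)$ whose surface curl is square integrable, and we denote this space by $\hZ$.

\begin{definition}
The set $D$ is \emph{thick} if there is $\theta>0$ such that
\[
 |D\cap B(x,r)|\ge\theta r^3\qquad\text{for all }x\in\Gamma,\ 0<r\le1 .
\]
A coefficient is \emph{piecewise Lipschitz} (\emph{piecewise constant}) if finitely many planes cut $\R^3$ into cells on each of which it agrees with a Lipschitz (constant) function.
\end{definition}

For example, a finite union of tetrahedra is thick exactly when its closure contains $\Gamma$. A minimizer of $j_0$ can be unique only if
\begin{equation}\label{eq:U}\tag{U}
 \bz\in\hZ,\quad\curlS\bz=0,\quad\cS\bz=\bm0\ \text{ a.e. in }D\qquad\Longrightarrow\qquad\bz=\bm0 .
\end{equation}
This holds automatically if $D=\Omega$, or if $\bmu$ and $\bka$ are piecewise constant (Lemma~\ref{lem:uc}).

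Our main result is a dichotomy. Assume \eqref{eq:U} and let $\bka$ be piecewise Lipschitz.
\begin{itemize}
\item If $D$ is thick, then $j_0$ has a unique minimizer for every target. On quasi-uniform meshes the N\'ed\'elec scheme converges strongly, uniformly in $\beta\in[0,1]$ (Theorems~\ref{thm:main} and~\ref{thm:conv}).
\item If $D$ is not thick, then for all targets outside a meager subspace $j_0$ has no minimizer, and the discrete optimal states blow up in $L^2(\Omega)$ (Theorem~\ref{thm:blow}).
\end{itemize}

For $D=\Omega$, the first statement needs no regularity of the coefficients and holds on all shape regular meshes. It rests on the estimate
\begin{equation}\label{eq:intro}
 \|\curl\bu\|_{L^2(\Omega)}^2\le C\max\{1,|\omega|,\alpha^{-2/3}\}\Bigl(\|\bu\|_{L^2(\Omega)}^2+\alpha\|\curlS\bz\|_{L^2(\Gamma)}^2\Bigr),
\end{equation}
which we prove for both exact and discrete states. Unlike interior Caccioppoli inequalities (see \cite{FMP} for edge elements), it reaches the boundary, and it uses only one scalar part of the boundary datum. Neither exponent in \eqref{eq:intro} can be improved. Finally, for $D=\Omega$ and scalar Lipschitz $\bka$, Theorem~\ref{thm:L2} determines when the minimizer of $j_0$ lies in the control space of \cite{AD}. We leave open whether thickness of a general $D$ suffices for merely measurable $\bka$, or on graded meshes.

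\medskip\noindent
{\bf Outline:} Section~\ref{s:not} collects the tools. Section~\ref{s:cont} treats the continuous problem, and Section~\ref{s:disc} its discretization. Section~\ref{s:ex} gives explicit examples, which show that \eqref{eq:intro} is sharp and relate our problem to the constrained one in \cite{AD}.

\section{Notation and preliminary results}\label{s:not}

All spaces are complex, and inner products are linear in the first argument. We write $\|\cdot\|_A$ and $(\cdot,\cdot)_A$ for the $L^2$ norm and product on a set $A$, and omit $A$ when it is $\Omega$. Put $d(x):=\operatorname{dist}(x,\Gamma)$ and
\[
 V:=H(\curl;\Omega),\qquad V_0:=H_0(\curl;\Omega),\qquad \tn{\bv}_t:=\|\bv\|+t\|\curl\bv\|,\qquad\delta:=|\omega|^{-1/2}.
\]
Constants hidden in $\lesssim$ never depend on $\beta$, on the mesh size, or on the functions being estimated. A constant is \emph{universal} if it depends only on $\Omega$, on bounds for the eigenvalues of $\bmu$ and $\bka$, and, in Section~\ref{s:disc}, on the polynomial degree and the shape regularity. When a statement has a universal constant, so do the estimates in its proof.

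\medskip\noindent
{\bf Control spaces.} Let $\gamma_T\bv=\bn\times(\bv\times\bn)$ be the tangential trace. Its kernel in $V$ is $V_0$, and $\curlS\gamma_T\bv=\curl\bv\cdot\bn$; see \cite{BC}. We give $X:=\gamma_TV$ the norm $\|\bz\|_X:=\min\{\|\bv\|_V:\gamma_T\bv=\bz\}$ and define the Hilbert spaces
\begin{align*}
 Z&:=\{\bz\in L^2_t(\Gamma):\curlS\bz\in L^2(\Gamma)\},&\|\bz\|_Z^2&:=\|\bz\|_\Gamma^2+\|\curlS\bz\|_\Gamma^2,\\
 \hZ&:=\{\bz\in X:\curlS\bz\in L^2(\Gamma)\},&\|\bz\|_{\hZ}^2&:=\|\bz\|_X^2+\|\curlS\bz\|_\Gamma^2 .
\end{align*}
Here $L^2_t(\Gamma)$ denotes the square integrable tangential fields. For $\beta>0$ we minimize $j_\beta$ over $Z$, which is the control space of \cite{AD}.

\subsection{Decompositions and liftings}

We use the following known results.

\begin{lemma}\label{lem:known}
\leavevmode
\begin{enumerate}
\item[(a)] There is a linear map $V\ni\bv\mapsto\bm\Phi\in\mathbf H^1(\Omega)$ with $\bv-\bm\Phi\in\nabla H^1(\Omega)$, $\|\bm\Phi\|\lesssim\|\bv\|$ and $\|\bm\Phi\|_{H^1}\lesssim\|\bv\|_V$.
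\item[(b)] There is a bounded linear map $V_0\ni\bv\mapsto\bm\Psi\in\mathbf H^1(\Omega)$ with $\bv-\bm\Psi\in\nabla H_0^1(\Omega)$.
\item[(c)] Let $\bv\in V$ and $\dv\bv\in L^2(\Omega)$. Then $\bv\cdot\bn\in L^2(\Gamma)$ if and only if $\gamma_T\bv\in L^2_t(\Gamma)$. In that case $\|\bv\|_{H^{1/2}}\lesssim\|\bv\|_V+\|\dv\bv\|+\|\gamma_T\bv\|_\Gamma$.
\item[(d)] The orthogonal projection $Q$ of $\mathbf L^2(\Omega)$ onto $\nabla H^1_0(\Omega)$ is bounded on $\mathbf L^{5/2}(\Omega)$ and on $\mathbf H^{1/4}(\Omega)$.
\item[(e)] Let $\bff_n\rightharpoonup\bff$ and $\bv_n\rightharpoonup\bv$ in $\mathbf L^2_{\rm loc}$, with $\dv\bff_n=0$ and $\curl\bv_n$ bounded in $\mathbf L^2_{\rm loc}$. Then $\bff_n\cdot\overline{\bv}_n\to\bff\cdot\overline{\bv}$ as distributions.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), extend $\bv$ to $\R^3$ by an operator that is bounded in both $\mathbf L^2$ and $H(\curl)$ \cite{HLZ}, and take the solenoidal part. For (b) see \cite{BS}. Part (c) is in \cite{Co}; a partition of unity removes the topological assumptions made there. Part (d) is regularity for the Dirichlet Laplacian \cite{JK}, and (e) is the div--curl lemma \cite{Mu}.
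\end{proof}

\begin{lemma}\label{lem:lift}
For $\bze\in Z$ and $0<\ell\le1$ there is $\by\in V$ with $\gamma_T\by=\bze$ and, with universal constants,
\[
 \|\by\|\lesssim\ell^{1/2}\|\bze\|_\Gamma,\qquad\|\curl\by\|\lesssim\ell^{-1/2}\|\bze\|_\Gamma+\ell^{1/2}\|\curlS\bze\|_\Gamma .
\]
Traces of smooth fields are dense in $Z$, and $Z$ is continuously and densely embedded in $\hZ$.
\end{lemma}

\begin{proof}
By a smooth partition of unity, we may assume that $\bze$ is supported in a chart where $\Omega=\{x_3>f(x')\}$ with $f$ Lipschitz. For $i=1,2$ put $\zeta_i(x'):=\bze(x',f(x'))\cdot(\be_i+\partial_if\,\be_3)$. The field $\widetilde\bze(x):=(\zeta_1(x'),\zeta_2(x'),0)$ has tangential part $\bze$ on $\Gamma$, and
\[
 \curl\widetilde\bze=(\partial_1\zeta_2-\partial_2\zeta_1)\be_3=-(1+|\nabla f|^2)^{1/2}(\curlS\bze)\,\be_3 .
\]
Take $\by:=\chi((x_3-f(x'))/\ell)\widetilde\bze$, where $\chi$ is a fixed smooth function with small support and $\chi(0)=1$. Fubini's theorem gives the two bounds. Mollifying $\zeta_1,\zeta_2$ in $x'$ justifies $\gamma_T\by=\bze$ and proves the first density claim. The case $\ell=1$ gives $Z\hookrightarrow\hZ$.

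By Lemma~\ref{lem:known}(a), any $\bz\in\hZ$ equals $\gamma_T\bm\Phi+\gamma_T\nabla p$ with $\gamma_T\bm\Phi\in Z$ and $p\in H^1(\Omega)$. Approximating $p$ by smooth functions proves the second density claim.
\end{proof}

\subsection{Properties of the state equation}

Let $a(\bu,\bv):=(\bmu^{-1}\curl\bu,\curl\bv)+\ii\omega(\bka\bu,\bv)$. For $\bv,\bw\in V$ and $0<t\le\delta$ we have, with universal constants,
\begin{equation}\label{eq:a}
 |a(\bv,\bv)|\gtrsim\delta^{-2}\tn{\bv}_\delta^2,\qquad|a(\bv,\bw)|\lesssim t^{-2}\tn{\bv}_t\tn{\bw}_t .
\end{equation}
Hence the conditions $\gamma_T\cS\bz=\bz$ and $a(\cS\bz,\cdot)=0$ on $V_0$ define a bounded operator $\cS:X\to V$. Testing with gradients gives $\dv\bka\cS\bz=0$.

The next lemma implies \eqref{eq:U} for piecewise constant coefficients. Its proof crosses interfaces as in \cite{BCT}.

\begin{lemma}\label{lem:uc}
Let $G\subset\R^3$ be open and connected, let $\bmu,\bka$ be piecewise constant on $G$, and allow $\omega=0$. Suppose that $\bv,\curl\bv\in\mathbf L^2_{\rm loc}(G)$ and
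\[
 \curl(\bmu^{-1}\curl\bv)+\ii\omega\bka\bv=\bm0,\qquad\dv\bka\bv=0 .
\]
If $\bv$ vanishes on a set of positive measure, then $\bv=\bm0$.
\end{lemma}

\begin{proof}
Where the coefficients are constant, $\bv$ solves the elliptic system $\curl\bmu^{-1}\curl\bv-\bka\nabla\dv\bka\bv+\ii\omega\bka\bv=\bm0$, so it is analytic. Thus it vanishes on an open set. Remove from $G$ the lines in which the planes meet. The remaining set $G'$ is connected, and each of its points is the center of a ball that splits into two half-balls with constant coefficients. If $\bv$ vanishes on an open subset of this ball, it vanishes on one half. It then solves, in the whole ball, the system with the coefficients of the other half, and so it vanishes in the ball. The claim follows from the connectedness of $G'$.
\end{proof}

For $\bff\in\mathbf L^2(\Omega)$, define $Q_\kappa\bff\in\nabla H^1_0(\Omega)$ by $\dv\bka(\bff-Q_\kappa\bff)=0$. The following perturbation argument goes back to Meyers \cite{Me}; its fractional version appears in \cite{BGL}.

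\begin{lemma}\label{lem:reg}
The operator $Q_\kappa$ is bounded on $\mathbf L^q(\Omega)$ for some $q>2$. If $\bka$ is piecewise Lipschitz, there is $s\in(0,\frac14)$ such that
\[
 \|\cS\bz\|_{H^s}\lesssim\|\bz\|_X^{1-2s}\|\bz\|_Z^{2s}\qquad\forall\bz\in Z .
\]
\end{lemma}

\begin{proof}
For small $\tau>0$ the operator $T:=Q(I-\tau\bka)$ has norm less than one on $\mathbf L^2$, and $Q_\kappa=\tau\sum_{n\ge0}T^nQ\bka$. By Lemma~\ref{lem:known}(d) and interpolation, $T$ is still a strict contraction on $\mathbf L^q$ for $q$ close to $2$. A piecewise Lipschitz $\bka$ is a multiplier on $\mathbf H^{1/4}$, since indicator functions of half-spaces are. In that case the same argument shows that $Q_\kappa$ is bounded on $\mathbf H^s=[\mathbf L^2,\mathbf H^{1/4}]_{4s}$ for small $s>0$.

Let $\by\in V$ be the extension of $\bz$ of least norm. It is orthogonal to $\nabla H^1_0(\Omega)$, hence solenoidal. Lemma~\ref{lem:known}(c) and interpolation give $\|\by\|_{H^s}\lesssim\|\bz\|_X^{1-2s}\|\bz\|_Z^{2s}$. Apply Lemma~\ref{lem:known}(b) to $\cS\bz-\by$. Then $\|\bm\Psi\|_{H^1}\lesssim\|\bz\|_X$ and $\cS\bz=(I-Q_\kappa)(\by+\bm\Psi)$, which gives the estimate.
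\end{proof}

\section{Reduced cost functional and its coercivity}\label{s:cont}

\subsection{The surface curl controls the magnetic field}

\begin{theorem}\label{thm:curl}
Let $0<\ell\le\min\{1,\delta\}$, $\bz\in\hZ$ and $\bu=\cS\bz$. Then, with a universal constant,
\begin{equation}\label{eq:curl}
 \ell^2\|\curl\bu\|^2\lesssim\|\bu\|^2+\ell^3\|\curlS\bz\|_\Gamma^2 .
\end{equation}
\end{theorem}

The choice $\ell=\min\{1,\delta,\alpha^{1/3}\}$ gives \eqref{eq:intro}.

\begin{proof}
Put $g:=\curlS\bz$. Let $\bm\Phi$ be associated with $\bu$ by Lemma~\ref{lem:known}(a). Then $\bze:=\gamma_T\bm\Phi$ lies in $Z$ and $\curlS\bze=g$. Let $\by$ be its lifting from Lemma~\ref{lem:lift}, and set
\[
 \bv:=\bm\Phi-\by\in V_0,\qquad\eta^2:=\|\bm\Phi\|^2+\ell\|\bze\|_\Gamma^2 .
\]
Since $\curl(\bu-\bv)=\curl\by$ and $\|\bm\Phi\|_\Gamma^2\lesssim\|\bm\Phi\|\,\|\bm\Phi\|_{H^1}$, we have
\begin{equation}\label{eq:v}
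 \|\bv\|\lesssim\eta,\qquad\ell\|\curl(\bu-\bv)\|\lesssim\eta+\ell^{3/2}\|g\|_\Gamma,\qquad\eta^2\lesssim\|\bu\|\,\tn{\bu}_\ell .
\end{equation}
The state equation has not been used so far. Testing it with $\bv$ gives
\[
 (\bmu^{-1}\curl\bu,\curl\bu)=(\bmu^{-1}\curl\bu,\curl(\bu-\bv))-\ii\omega(\bka\bu,\bv).
\]
Because $|\omega|\ell^2\le1$, it follows that
\begin{equation}\label{eq:test}
 \ell^2\|\curl\bu\|^2\lesssim\ell^2\|\curl(\bu-\bv)\|^2+\|\bu\|\,\|\bv\|\lesssim\eta^2+\eta\|\bu\|+\ell^3\|g\|_\Gamma^2 .
\end{equation}
The last bound in \eqref{eq:v} and Young's inequality yield \eqref{eq:curl}.
\end{proof}

\begin{corollary}\label{cor:compact}
The map $\bz\mapsto\curl\cS\bz$ is compact from $\hZ$ to $\mathbf L^2(\Omega)$. For compact $K\subset\Omega$, the map $\bz\mapsto\cS\bz|_K$ is compact from $\hZ$ to $\mathbf L^2(K)$.
\end{corollary}

\begin{proof}
Let $\bz_n\rightharpoonup\bm0$ in $\hZ$. In the previous proof $\bm\Phi_n\rightharpoonup\bm0$ in $\mathbf H^1(\Omega)$, so $\eta_n\to0$ for fixed $\ell$. By \eqref{eq:test}, $\limsup\|\curl\cS\bz_n\|^2\lesssim\ell\sup_n\|\bz_n\|_{\hZ}^2$ for every small $\ell$. This proves the first claim. The second is Lemma~\ref{lem:known}(e) with $\bff_n=\bka\cS\bz_n$ and $\bv_n=\cS\bz_n$.
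\end{proof}

\begin{remark}
Let $\bu$ be the electric field $\bm E$, with $\curl\bm E=-\ii\omega\bmu\bm H$ and conductivity $\bka$. If $\bmu\bm H\cdot\bn=0$ and $|\omega|\ge1$, then \eqref{eq:curl} reads $|\omega|(\bmu\bm H,\bm H)\lesssim(\bka\bm E,\bm E)$. Thus the reactive power is bounded by the Joule losses, uniformly in the frequency and in the arrangement of the electrodes.
\end{remark}

\subsection{Thick sets and existence of optimal controls}

We first show that a set which is not thick fails to see some voltages.

\begin{proposition}\label{prop:nec}
If $D$ is not thick, there are $\bz_n\in Z$ with $\curlS\bz_n=0$, $\liminf\|\cS\bz_n\|>0$ and $\|\cS\bz_n\|_D\to0$.
\end{proposition}

\begin{proof}
Choose balls $B_n=B(x_n,r_n)$ with $x_n\in\Gamma$, $r_n\le1$ and $\theta_n:=|D\cap B_n|/r_n^3\to0$. Choose $M_n\to\infty$ with $M_n^3\theta_n\to0$, and put $\rho_n:=r_n/M_n$. Fix a real $\phi\in C_c^\infty(B(0,1))$ equal to one on $B(0,\frac12)$, and set
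\[
 \phi_n(x):=\rho_n^{-1/2}\phi((x-x_n)/\rho_n),\qquad\bz_n:=\gamma_T\nabla\phi_n .
\]
Let $p_n\in\phi_n+H^1_0(\Omega)$ solve $\dv\bka\nabla p_n=0$. Both $\phi_n$ and $p_n$ tend weakly to zero in $H^1(\Omega)$, so $\|p_n\|\to0$. The trace theorem gives $\|p_n\|_{H^1}\gtrsim\|\phi_n\|_{L^4(\Gamma)}\gtrsim1$. Hence $\liminf\|\nabla p_n\|>0$.

Since $\nabla p_n=(I-Q_\kappa)\nabla\phi_n$, Lemma~\ref{lem:reg} and H\"older's inequality give
\[
 \|\nabla p_n\|_{D\cap B_n}\lesssim|D\cap B_n|^{\frac12-\frac1q}\|\nabla\phi_n\|_{L^q}\lesssim(M_n^3\theta_n)^{\frac12-\frac1q}\to0 .
\]
Let $\chi_n$ be the function $\log(|x-x_n|/\rho_n)/\log M_n$, truncated to $[0,1]$. It vanishes on the support of $\phi_n$, so $\chi_n^2p_n\in H^1_0(\Omega)$. Testing with this function and using Hardy's inequality in $\R^3$, we get
\[
 \|\nabla p_n\|_{\Omega\setminus B_n}\lesssim\|p_n\nabla\chi_n\|\le\frac1{\log M_n}\Bigl\|\frac{p_n-\phi_n}{|x-x_n|}\Bigr\|\lesssim\frac1{\log M_n}\to0 .
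\]
Thus $\|\nabla p_n\|_D\to0$.

Finally, $\bv_n:=\cS\bz_n-\nabla p_n$ tends weakly to zero in $V_0$, and $\dv\bka\bv_n=0$. With $\bm\Psi_n$ from Lemma~\ref{lem:known}(b), Rellich's theorem gives $(\bka\bv_n,\bv_n)=(\bka\bv_n,\bm\Psi_n)\to0$. So $\|\cS\bz_n-\nabla p_n\|\to0$, and both properties of $\nabla p_n$ pass to $\cS\bz_n$.
\end{proof}

The converse rests on a local estimate. For $x\in\Omega$ and $L>1$, let
\[
 B_x:=B(x,d(x)/2),\qquad N_x:=\{y\in\Omega:\ |y-x|<Ld(x),\ d(y)>d(x)/L\}.
\]

\begin{lemma}\label{lem:local}
Let $D$ be thick and $\bka$ piecewise Lipschitz. There is $L$ with the following property. For each $\varepsilon>0$ there are $C_\varepsilon,r_\varepsilon>0$ such that
\begin{equation}\label{eq:local}
 \|\bv\|_{B_x}^2\le\varepsilon\|\bv\|_{N_x}^2+C_\varepsilon\bigl(\|\bv\|_{D\cap N_x}^2+d(x)^2\|\curl\bv\|_{N_x}^2\bigr)
\end{equation}
whenever $d(x)<r_\varepsilon$, $\bv\in V$ and $\dv\bka\bv=0$.
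\end{lemma}

\begin{proof}
\emph{Step 1: connecting $x$ to $D$.} Let $r:=d(x)$ be small, and let $x^*\in\Gamma$ be a nearest point. Work in a chart $\Omega=\{x_3>f(x')\}$ around $x^*$, and let $m$ bound the Lipschitz constants of all charts. The points of $\Omega\cap B(x^*,r)$ with $d\le\tau r$ have volume $O(\tau r^3)$. So, for a fixed $\tau\in(0,\frac12)$, the set $E:=D\cap B(x^*,r)\cap\{d>\tau r\}$ has volume at least $\theta r^3/2$. Put $c:=\tau/(3\sqrt{1+m^2})$. Covering $E$ by $O(c^{-3})$ balls of radius $cr$ centered in $E$, we find $y\in E$ with
\[
 |D\cap B(y,cr)|\ge\theta'r^3,
\]
where $\theta'>0$ does not depend on $x$.

Let $P$ be the union of the two segments from $x$ and from $y$ to $x^*+(m+1)r\be_3$. The height above the graph of $f$ does not decrease along either segment, and it lies between $d$ and $\sqrt{1+m^2}\,d$. Hence $d\ge3cr$ on $P$. With $L:=m+3+1/c$, the connected open set
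\begin{equation}\label{eq:G}
 B(x,3r/4)\cup\{\operatorname{dist}(\cdot,P)<2cr\}
\end{equation}
is therefore contained in $N_x$.

\emph{Step 2: compactness.} Suppose the claim fails for some $\varepsilon$. Then there are $x_n$ with $d(x_n)\to0$ and fields $\bv_n$ that violate \eqref{eq:local} with $C_\varepsilon=n$. Translate and dilate so that $x_n$ becomes $0$ and $d(x_n)$ becomes $1$. Write $D_n,N_n,P_n,y_n,\bka_n$ for the rescaled objects. After normalization,
\[
 \|\bv_n\|_{B(0,1/2)}=1,\qquad\|\bv_n\|_{N_n}^2\le1/\varepsilon,\qquad\|\bv_n\|_{D_n\cap N_n}+\|\curl\bv_n\|_{N_n}\to0 .
\]
Pass to a subsequence along which the three vertices of $P_n$ converge. Let $G$ be the set \eqref{eq:G} for the limit path. Every compact subset of $G$ lies in $N_n$ for large $n$. We may also assume that each rescaled plane of discontinuity of $\bka$ either converges or leaves every bounded set. The rescaled Lipschitz constants tend to zero. So, along a further subsequence, $\bka_n$ converges a.e.\ in $G$ to a piecewise constant, positive definite $\bka_\infty$, and $\bv_n\rightharpoonup\bv$ in $\mathbf L^2_{\rm loc}(G)$.

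Then $\bka_n\bv_n\rightharpoonup\bka_\infty\bv$, so $\curl\bv=\bm0$ and $\dv\bka_\infty\bv=0$. By Lemma~\ref{lem:known}(e), $\bka_n(\bv_n-\bv)\cdot\overline{(\bv_n-\bv)}\to0$ as distributions. Thus $\bv_n\to\bv$ strongly in $\mathbf L^2_{\rm loc}(G)$, and $\|\bv\|_{B(0,1/2)}=1$.

For large $n$ the sets $E_n:=D_n\cap B(y_n,c)$ lie in a fixed compact $K\subset G$. They have volume at least $\theta'$, and $\|\bv\|_{E_n}\to0$. By Chebyshev's inequality, $|K\cap\{|\bv|<t\}|\ge\theta'$ for every $t>0$. So $\bv$ vanishes on a set of positive measure. Lemma~\ref{lem:uc} with $\omega=0$ and $\bmu=I$ gives $\bv=\bm0$, a contradiction.
\end{proof}

\begin{theorem}[existence and uniqueness]\label{thm:main}
Assume \eqref{eq:U}, and consider the statements
\begin{enumerate}
\item[(i)] $D$ is thick;
\item[(ii)] $\|\bz\|_{\hZ}\lesssim\|\cS\bz\|_D+\|\curlS\bz\|_\Gamma$ for all $\bz\in\hZ$;
\item[(iii)] $j_0$ has a minimizer in $\hZ$, necessarily unique, for every target.
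\end{enumerate}
Then (ii)$\Rightarrow$(iii)$\Rightarrow$(i). If $\bka$ is piecewise Lipschitz, all three are equivalent. If $D=\Omega$, all three hold with no further assumption on the coefficients.
\end{theorem}

\begin{proof}
For $D=\Omega$, (ii) follows from Theorem~\ref{thm:curl} and $\|\bz\|_X\le\|\cS\bz\|_V$. The Lax--Milgram lemma gives (ii)$\Rightarrow$(iii).

Assume (iii), and let $Y:=\{\cS\bz|_D:\bz\in\hZ,\ \curlS\bz=0\}$. If $\bu_d$ lies in the closure of $Y$ in $\mathbf L^2(D)$, then $\inf j_0=0$. As the infimum is attained, $\bu_d\in Y$. So $Y$ is closed. By \eqref{eq:U} and the open mapping theorem, $\|\cS\bz\|\lesssim\|\cS\bz\|_D$ whenever $\curlS\bz=0$. Proposition~\ref{prop:nec} now gives (i).

Assume (i), with $\bka$ piecewise Lipschitz. Multiply \eqref{eq:local} by $d(x)^{-3}$ and integrate over $\{d<r_\varepsilon\}$. If $|x-y|<d(y)/4$, then $y\in B_x$ and $d(x)<\frac54d(y)$. If $y\in N_x$, then $|x-y|<L^2d(y)$ and $d(x)>d(y)/(L+1)$. Fubini's theorem therefore yields
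\[
 \|\bv\|_{\{d<r_\varepsilon/2\}}^2\le C\varepsilon\|\bv\|^2+CC_\varepsilon\bigl(\|\bv\|_D^2+r_\varepsilon^2\|\curl\bv\|^2\bigr),
\]
where $C$ depends only on $L$. Take $\varepsilon=1/(2C)$, $K:=\{x\in\Omega:d(x)\ge r_\varepsilon/2\}$ and $\bv=\cS\bz$. We obtain
\[
 \|\bz\|_{\hZ}\lesssim\|\cS\bz\|_D+\|\curlS\bz\|_\Gamma+\|\curl\cS\bz\|+\|\cS\bz\|_K .
\]
If (ii) failed, the first two terms on the right would tend to zero along a sequence of unit vectors. By \eqref{eq:U}, this sequence tends weakly to zero. By Corollary~\ref{cor:compact}, the last two terms then tend to zero as well, which is impossible.
\end{proof}

\subsection{Optimality conditions and additional regularity}

Assume that (ii) holds. For $\beta\ge0$ let $\bz^\beta$ be the minimizer of $j_\beta$, and let $\bu^\beta:=\cS\bz^\beta$. Put
\[
 R_\beta(\bxi,\bz):=\alpha(\curlS\bxi,\curlS\bz)_\Gamma+\beta(\bxi,\bz)_\Gamma,\qquad|\bz|_\beta^2:=R_\beta(\bz,\bz),
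\]
where the second term is absent if $\beta=0$. The adjoint state $\bw^\beta\in V_0$ is defined by $a(\bv,\bw^\beta)=(\bv,\bu^\beta-\bu_d)_D$ for all $\bv\in V_0$. Varying the control in the directions $\bxi$ and $\ii\bxi$ gives $(\cS\bxi,\bu^\beta-\bu_d)_D+R_\beta(\bxi,\bz^\beta)=0$. Let $\bv\in V$ be any field whose trace $\bxi$ is an admissible control. Inserting $\bv-\cS\bxi$ in the adjoint equation, we find
\begin{equation}\label{eq:opt}
 (\bv,\bu^\beta-\bu_d)_D+R_\beta(\gamma_T\bv,\bz^\beta)=a(\bv,\bw^\beta).
\end{equation}

\begin{theorem}\label{thm:L2}
Let $D=\Omega$, and let $\bka=\kappa I$ with $\kappa$ Lipschitz. Put $\bu_d^\circ:=\bu_d-\kappa\nabla p$, where $p\in H^1_0(\Omega)$ is chosen so that $\dv\bu_d^\circ=0$. Then $j_0$ has a minimizer in $Z$ if and only if $\bu_d^\circ\cdot\bn\in L^2(\Gamma)$.
\end{theorem}

\begin{proof}
Since $Z$ is dense in $\hZ$, there is a minimizer in $Z$ exactly when $\bz^0\in L^2_t(\Gamma)$. All states are orthogonal to $\kappa\nabla p$. So replacing $\bu_d$ by $\bu_d^\circ$ changes $j_0$ by a constant, and we make this replacement. Taking $\bv=\nabla\phi$ with $\phi\in H^1(\Omega)$ in \eqref{eq:opt} shows that
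\[
 \bu^0-\bu_d^\circ+\ii\omega\kappa\bw^0
\]
has zero divergence and zero normal trace. Now $\dv\bu^0=-\kappa^{-1}\nabla\kappa\cdot\bu^0\in L^2(\Omega)$. Hence $\kappa\bw^0\in V_0$ has divergence in $L^2(\Omega)$, and by Lemma~\ref{lem:known}(c) its normal trace is in $L^2(\Gamma)$. Therefore $(\bu^0-\bu_d^\circ)\cdot\bn\in L^2(\Gamma)$. Lemma~\ref{lem:known}(c), applied to $\bu^0$, completes the proof.
\end{proof}

The criterion does not involve $\alpha$, $\omega$ or $\bmu$. It fails when $\bu_d$ is the gradient of a harmonic function with Neumann data in $H^{-1/2}(\Gamma)\setminus L^2(\Gamma)$. So the passage from $Z$ to $\hZ$ cannot be avoided.

\section{Discrete Problem}\label{s:disc}

Let $\{\mathcal T_h\}$ be a shape regular sequence of conforming tetrahedral meshes of $\Omega$, with maximal diameter $h\to0$. The meshes need not resolve $D$ or the coefficients, and all integrals are exact. Let $V_h\subset V$ be the N\'ed\'elec space of the first kind of a fixed order $k\ge0$, and put $V_{h0}:=V_h\cap V_0$. As in \cite{AD}, the control space $Z^h\subset Z$ consists of the traces of N\'ed\'elec fields of a fixed order between $0$ and $k$.

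For $\bz_h\in Z^h$, define $\cS_h\bz_h\in V_h$ by $\gamma_T\cS_h\bz_h=\bz_h$ and $a(\cS_h\bz_h,\cdot)=0$ on $V_{h0}$. The scheme minimizes over $Z^h$ the functional $j_{\beta,h}$ obtained from \eqref{eq:cost} by replacing $\cS$ with $\cS_h$. This finite dimensional least squares problem always has a solution $\bz_h^\beta$. We write $\bu_h^\beta:=\cS_h\bz_h^\beta$.

\subsection{Commuting projections and discrete boundary conditions}

By \cite{CW,EG} there are projections $\Pi_h$ of $\mathbf L^2(\Omega)$ onto $V_{h0}$, and $\Pi_h'$ onto the Raviart--Thomas fields of order $k$ with zero normal trace. Their $\mathbf L^2$ norms are bounded by a universal constant, and $\curl\Pi_h=\Pi_h'\curl$ on $V_0$. Both converge strongly to the identity in $\mathbf L^2(\Omega)$. Moreover $\|\bff-\Pi_h\bff\|\lesssim h^s\|\bff\|_{H^s}$ for $0\le s<\frac12$, by interpolation between $\mathbf L^2$ and $\mathbf H^1_0$.

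For $\bv_h\in V_h$ with trace $\bz_h$ we have
\begin{equation}\label{eq:bdry}
 \|(I-\Pi_h)\bv_h\|^2\lesssim\sum_Fh_F\|\bz_h\|_F^2,\qquad\|(I-\Pi_h')\curl\bv_h\|^2\lesssim\sum_Fh_F\|\curlS\bz_h\|_F^2 .
\end{equation}
Here $F$ runs over the boundary triangles and $h_F$ is the diameter of $F$. Indeed, $I-\Pi_h$ annihilates the basis functions of the interior degrees of freedom, and the remaining part of $\bv_h$ is bounded by scaling. The same argument applies to the Raviart--Thomas field $\curl\bv_h$, whose normal trace is $\curlS\bz_h$.

\begin{lemma}\label{lem:Sh}
For $\bz_h\in Z^h$,
\[
 \|(\cS-\cS_h)\bz_h\|_V\lesssim\|(I-\Pi_h)\cS\bz_h\|+\|(I-\Pi_h')\curl\cS\bz_h\|+h^{1/2}\|\bz_h\|_Z .
\]
For every $\bxi\in Z$ there are $\bxi_h\in Z^h$ with $\bxi_h\to\bxi$ in $Z$ and $\cS_h\bxi_h\to\cS\bxi$ in $V$.
\end{lemma}

\begin{proof}
The error $\bv:=(\cS-\cS_h)\bz_h$ lies in $V_0$, and $a(\bv,\Pi_h\bv)=0$. So $\|\bv\|_V\lesssim\|(I-\Pi_h)\bv\|+\|(I-\Pi_h')\curl\bv\|$. Applying \eqref{eq:bdry} to $\cS_h\bz_h$ gives the estimate.

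The lowest order interpolants of a smooth field converge uniformly, and so do their curls. With Lemma~\ref{lem:lift}, this gives $\bxi_h\to\bxi$ in $Z$. Then $\cS\bxi_h\to\cS\bxi$ in $V$, and the estimate shows that $(\cS-\cS_h)\bxi_h\to\bm0$.
\end{proof}

\subsection{Stability of the discrete solution operator}

From now on $\ell:=\min\{1,\delta,\alpha^{1/3}\}$. We consider two settings.
\begin{enumerate}
\item[(A)] $D=\Omega$, with no further assumptions.
\item[(B)] $D$ is thick, $\bka$ is piecewise Lipschitz, \eqref{eq:U} holds, and the meshes are quasi-uniform.
\end{enumerate}

\begin{theorem}\label{thm:stab}
In both settings,
\begin{equation}\label{eq:stab}
 \tn{\cS_h\bz_h}_\ell^2\lesssim\|\cS_h\bz_h\|_D^2+\alpha\|\curlS\bz_h\|_\Gamma^2\qquad\forall\bz_h\in Z^h .
\end{equation}
In setting (A) the constant is universal.
\end{theorem}

\begin{proof}
Write $\bu_h:=\cS_h\bz_h$ and $g:=\curlS\bz_h$.

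\emph{Setting (A).} Construct $\bv\in V_0$ from $\bu_h$ as in \eqref{eq:v}. Then $\|\Pi_h\bv\|\lesssim\eta$ and
\[
 \curl(\bu_h-\Pi_h\bv)=\Pi_h'\curl(\bu_h-\bv)+(I-\Pi_h')\curl\bu_h .
\]
We bound the last term by \eqref{eq:bdry}. If $h_F\le\ell$, then $h_F\|g\|_F^2\le\ell\|g\|_F^2$. If $h_F>\ell$, inverse estimates on the tetrahedron $T$ adjacent to $F$ give $h_F\|g\|_F^2\lesssim\|\curl\bu_h\|_T^2\lesssim\ell^{-2}\|\bu_h\|_T^2$. Hence
\[
 \ell\|\curl(\bu_h-\Pi_h\bv)\|\lesssim\eta+\|\bu_h\|+\ell^{3/2}\|g\|_\Gamma .
\]
Test the discrete equation with $\Pi_h\bv$ and argue as in \eqref{eq:test}. This proves \eqref{eq:curl} for $\bu_h$, and \eqref{eq:stab} follows because $\ell^3\le\alpha$.

\emph{Setting (B).} Put $M:=\|\bu_h\|_D+\|g\|_\Gamma$ and $A:=\|\bz_h\|_{\hZ}$. We use thickness twice: directly at the mesh scale, and through Theorem~\ref{thm:main} at larger scales.

Let $F$ be a boundary triangle with incenter $x_F$ and adjacent tetrahedron $T$. Since $\Omega$ is Lipschitz and the mesh is shape regular, $\Omega\cap B(x_F,ch_F)$ is a half-ball contained in $T$, for a fixed small $c>0$. So $|D\cap T|\gtrsim|T|$. The Remez inequality \cite{BG} bounds the maximum on $T$ of a polynomial of fixed degree by a constant times its supremum on any subset of proportional volume. Apply it to the part of $D\cap T$ where $|\bu_h|^2$ is at most twice its mean over $D\cap T$. We obtain
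\[
 h_F\|\bz_h\|_F^2\lesssim|T|\max_T|\bu_h|^2\lesssim\|\bu_h\|_{D\cap T}^2 .
\]
Summing over $F$ and using quasi-uniformity,
\begin{equation}\label{eq:fine}
 h^{1/2}\|\bz_h\|_Z\lesssim M .
\end{equation}

By Corollary~\ref{cor:compact}, the norm $\varepsilon_h$ of $(I-\Pi_h')\curl\cS:\hZ\to\mathbf L^2(\Omega)$ tends to zero. By Lemma~\ref{lem:reg} and \eqref{eq:fine},
\[
 \|(I-\Pi_h)\cS\bz_h\|\lesssim h^s\|\cS\bz_h\|_{H^s}\lesssim A^{1-2s}M^{2s}.
\]
Theorem~\ref{thm:main}(ii) and Lemma~\ref{lem:Sh} now give
\[
 A\lesssim M+\|(\cS-\cS_h)\bz_h\|_V\lesssim M+A^{1-2s}M^{2s}+\varepsilon_hA .
\]
For $h$ below some $h_0$, Young's inequality yields $A\lesssim M$. For $h\ge h_0$ the same bound follows from \eqref{eq:fine}. Finally, $\|\bu_h\|_V\lesssim A+\|(\cS-\cS_h)\bz_h\|_V\lesssim M$.
\end{proof}

\subsection{Convergence of the fully discrete scheme}

\begin{theorem}\label{thm:conv}
In both settings, $\bz_h^\beta$ is unique for every $\beta\ge0$. For all $\bv_h\in V_h$ with $\gamma_T\bv_h\in Z^h$ and all $\bw_h\in V_{h0}$,
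\begin{equation}\label{eq:cea}
 \tn{\bu^\beta-\bu_h^\beta}_\ell+|\bz^\beta-\bz_h^\beta|_\beta\lesssim\tn{\bu^\beta-\bv_h}_\delta+|\bz^\beta-\gamma_T\bv_h|_\beta+\ell^{-2}\tn{\bw^\beta-\bw_h}_\ell .
\end{equation}
The constant is universal in setting (A). For fixed $\alpha$, $\omega$ and any target,
\[
 \lim_{h\to0}\ \sup_{0\le\beta\le1}\bigl(\|\bu^\beta-\bu_h^\beta\|_V+|\bz^\beta-\bz_h^\beta|_\beta\bigr)=0,\qquad\lim_{(\beta,h)\to(0,0)}\|\bz_h^\beta-\bz^0\|_{\hZ}=0 .
\]
\end{theorem}

\begin{proof}
Uniqueness follows from \eqref{eq:stab}. Put $\bxi_h:=\gamma_T\bv_h$ and $\be:=\bz_h^\beta-\bxi_h$. Since $\cS_h\bxi_h-\bv_h\in V_{h0}$, \eqref{eq:a} gives
\begin{equation}\label{eq:cea0}
 \tn{\bu^\beta-\cS_h\bxi_h}_\delta\lesssim\tn{\bu^\beta-\bv_h}_\delta .
\end{equation}
The discrete optimality condition reads $(\cS_h\be,\bu_h^\beta-\bu_d)_D+R_\beta(\be,\bz_h^\beta)=0$. Subtract \eqref{eq:opt} with $\bv=\cS_h\be$, and use $a(\cS_h\be,\bw_h)=0$. The result is
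\[
 E^2:=\|\cS_h\be\|_D^2+|\be|_\beta^2=(\cS_h\be,\bu^\beta-\cS_h\bxi_h)_D+R_\beta(\be,\bz^\beta-\bxi_h)-a(\cS_h\be,\bw^\beta-\bw_h).
\]
By \eqref{eq:stab}, $\tn{\cS_h\be}_\ell\lesssim E$. So \eqref{eq:a} with $t=\ell$ and \eqref{eq:cea0} bound $E$ by the right-hand side of \eqref{eq:cea}. The triangle inequality gives \eqref{eq:cea}.

Next, $\|\bz\|_*^2:=\|\cS\bz\|_D^2+\alpha\|\curlS\bz\|_\Gamma^2$ defines an equivalent norm on $\hZ$, and
\[
 2j_\beta(\bz)=2j_0(\bz^0)+\|\bz-\bz^0\|_*^2+\beta\|\bz\|_\Gamma^2 .
\]
Comparing $\bz^\beta$ with fixed elements of the dense subspace $Z$, we find
\begin{equation}\label{eq:beta}
 \|\bz^\beta-\bz^0\|_{\hZ}^2+\beta\|\bz^\beta\|_\Gamma^2\to0\qquad\text{as }\beta\downarrow0 .
\end{equation}

Let $h_n\to0$ and $\beta_n\to\beta\in[0,1]$. If $\beta>0$, then $\bz^{\beta_n}\to\bz^\beta$ in $Z$ by the Lax--Milgram lemma. If $\beta=0$, we have \eqref{eq:beta}. In either case the states and adjoint states converge in $V$. Fix $\bxi\in Z$, take $\bxi_h$ from Lemma~\ref{lem:Sh}, and use \eqref{eq:cea} at $(\beta_n,h_n)$ with $\bv_h=\cS_h\bxi_h$ and $\bw_h=\Pi_h\bw^\beta$. The upper limit of the error is at most a constant times $\|\bz^\beta-\bxi\|_X+|\bz^\beta-\bxi|_\beta$, and this can be made arbitrarily small by the choice of $\bxi$. As $[0,1]$ is compact, the first limit follows. Together with \eqref{eq:beta} it gives the second.
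\end{proof}

\subsection{Blow-up without thickness}

\begin{theorem}\label{thm:blow}
Assume \eqref{eq:U}, and suppose that $D$ is not thick. Then the targets for which $j_0$ has a minimizer form a meager subspace of $\mathbf L^2(D)$. For every other target, and any choice of discrete minimizers, $\|\bu_h^0\|\to\infty$ as $h\to0$.
\end{theorem}

\begin{proof}
The pairs $(\bu_d,\bz)$ that satisfy the optimality condition form a closed subspace of $\mathbf L^2(D)\times\hZ$. By Theorem~\ref{thm:main}, its projection to $\mathbf L^2(D)$ is not onto. By the open mapping theorem, the range is meager.

Suppose that a subsequence of $\bu_h^0$ is bounded in $\mathbf L^2(\Omega)$. Comparison with the zero control gives $\alpha\|\curlS\bz_h^0\|_\Gamma^2\le\|\bu_d\|_D^2$. By \eqref{eq:stab} with $\Omega$ in place of $D$, the subsequence is bounded in $V$. So we may assume that $\bu_h^0\rightharpoonup\bu$ in $V$ and $\bz_h^0\rightharpoonup\bz$ in $\hZ$. For $\bv\in V_0$ we have $a(\bu,\bv)=\lim a(\bu_h^0,\Pi_h\bv)=0$, whence $\bu=\cS\bz$. For $\bxi\in Z$ and $\bxi_h$ as in Lemma~\ref{lem:Sh},
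\[
 j_0(\bz)\le\liminf j_{0,h}(\bz_h^0)\le\lim j_{0,h}(\bxi_h)=j_0(\bxi).
\]
Since $Z$ is dense in $\hZ$, the control $\bz$ minimizes $j_0$. So the target lies in the meager subspace.
\end{proof}

\section{Examples}\label{s:ex}

In this section $D=\Omega$.

\subsection{Sharpness of the stability constant}

Let
\[
 \Lambda:=\sup_{\bz\in\hZ\setminus\{\bm0\}}\frac{\|\curl\cS\bz\|}{\bigl(\|\cS\bz\|^2+\alpha\|\curlS\bz\|_\Gamma^2\bigr)^{1/2}} .
\]
Theorem~\ref{thm:curl} states that $\Lambda\lesssim\ell^{-1}$.

\begin{proposition}
For all coefficients, $\Lambda\gtrsim|\omega|^{1/2}$ when $|\omega|$ is large. If $\bmu=\bka=I$, then $\Lambda\gtrsim\ell^{-1}$ when $\ell$ is small. The constants and thresholds are universal.
\end{proposition}

\begin{proof}
Let $\bz:=\gamma_T\be_1$, $\bu:=\cS\bz$ and $\chi_t:=\max\{0,1-d/t\}$. Then $\curlS\bz=0$, and \eqref{eq:a} gives $\|\bu\|\lesssim\tn{\chi_\delta\be_1}_\delta\lesssim\delta^{1/2}$. The quantity $(\bu,\curl\bm\psi)-(\curl\bu,\bm\psi)$ depends only on the traces of $\bu$ and $\bm\psi$. For $\bm\psi=\chi_tx_2\be_3$ it therefore equals $|\Omega|$. Thus, for $t\le1$,
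\[
 |\Omega|\lesssim t^{1/2}\|\curl\bu\|+t^{-1/2}\delta^{1/2}.
\]
Taking $t$ to be a large fixed multiple of $\delta$ gives $\|\curl\bu\|\gtrsim\delta^{-1/2}\gtrsim\delta^{-1}\|\bu\|$.

For the second claim it remains to treat $\ell=\alpha^{1/3}\le\delta$. Fix an interior point $x^*$ of a face of $\Omega$, and let $x_0:=x^*+\ell\bn$. With $\lambda^2=\ii\omega$ and $\operatorname{Re}\lambda>0$, the dipole field
\[
 \bu(x):=\curl\Bigl(\frac{e^{-\lambda|x-x_0|}}{|x-x_0|}\,\be_1\Bigr)
\]
is a state. It satisfies $|\bu|\lesssim|x-x_0|^{-2}$ and $|\curl\bu|\lesssim|x-x_0|^{-3}$. Hence $\|\bu\|^2+\alpha\|\curl\bu\cdot\bn\|_\Gamma^2\lesssim\ell^{-1}$. On the ball $B:=B(x^*-2\ell\bn,\ell)\subset\Omega$, scaling shows that $\ell^3\|\curl\bu\|_B^2$ is a continuous function of $\lambda\ell$ alone, defined on the closed unit disc. It is positive, because $\curl\bu$ is analytic away from $x_0$ and singular at $x_0$. So $\|\curl\bu\|^2\gtrsim\ell^{-3}$.
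\end{proof}

\subsection{Comparison with the constrained control space}\label{s:Z2}

In \cite[Subsection 4.6]{AD}, the functional $j_0$ is minimized over $Z^2:=Z\cap(\ker\curlS)^\perp$, and it is asserted that $Z^h\subset Z^2$. The computation given there shows that the surface divergence of a lowest order control vanishes inside each triangle, but it omits the jumps across edges. In fact $\gamma_T\be_1$ is a nonzero element of $Z^h\cap\ker\curlS$, so it does not belong to $Z^2$.

For the target $\bu_d=\cS\gamma_T\be_1$ we have $\bz^0=\gamma_T\be_1$, and by Theorem~\ref{thm:conv} the discrete controls converge to this field. The scheme with $\beta=0$ thus converges, but its limit is the minimizer over $\hZ$, which in general differs from the minimizer over $Z^2$.

\end{document}
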